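# A One-Estimate Convergence Proof for Wright's Infeasible Path-Following Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem for S. J. Wright's infeasible-interior-point algorithm for feasible monotone linear complementarity problems. From any positive starting point, with the neighborhood chosen to contain it, the gap and the residual tend to zero linearly. From a perfectly centered starting point that dominates a solution, $O(n^2\log(1/\epsilon))$ iterations reduce the gap by a factor $\epsilon$. If a strictly complementary solution exists and the algorithm does not terminate finitely, the gap converges Q-subquadratically and the iterates converge R-subquadratically to a strictly complementary solution. Both the global and the local results come from one elementary estimate, which compares the full Newton step with a complementary point. The proof also covers the complementary variables of mixed problems, including those that arise from linear and convex quadratic programs.

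## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite (p.s.d.), not necessarily symmetric, and let $q\in\mathbb R^n$. The monotone linear complementarity problem (LCP) asks for $x,y\in\mathbb R^n$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

In the mixed problem (MLCP), the p.s.d. matrix $M$ has order $n+m$ and there is also a free vector $z\in\mathbb R^m$:

$$\begin{bmatrix}y\\0\end{bmatrix}=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}\begin{bmatrix}x\\z\end{bmatrix}+q, \tag{2a}$$

$$(x,y)\ge0,\qquad x^Ty=0. \tag{2b}$$

This form includes linear and convex quadratic programming (LP and QP). The optimality conditions for minimizing $\frac12w^TQw+c^Tw$ subject to $Cw\ge d$ and $Aw=b$ are obtained by taking

$$M=\begin{bmatrix}0&C&0\\-C^T&Q&-A^T\\0&A&0\end{bmatrix},\qquad q=\begin{bmatrix}-d\\c\\-b\end{bmatrix}.$$

Here $x$ holds the inequality multipliers, and $z$ holds $w$ and the equality multipliers.

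Wright [14] analyzed a path-following method that chooses at each iteration between a fast affine-scaling step and a safe centered step. For feasible problems, his main result has four parts.

* The gap $\mu$ and the residual converge linearly to zero from any positive starting point in the chosen neighborhood (our Theorem 3.5).
* If $x^0$ and $y^0$ are multiples of the all-ones vector that dominate a solution, and the initial gap is polynomial in $1/\epsilon$, then $\mu\le\epsilon$ after $O(n^2\log(1/\epsilon))$ iterations (Corollary 3.6).
* If a strictly complementary solution exists and the run is infinite, then all steps are eventually fast, the gap has Q-order two, and the iterates converge R-subquadratically (Theorems 5.1 and 5.2).
* These statements hold for the $(x,y)$ iterates of the method applied to (2) (Theorem 6.2).

We prove all four for the unmodified algorithm. Two conditions placed on the starting point in [14] are not needed.

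The proof in [14] has separate global and local parts. The global part, in the tradition of Zhang [17], Mizuno [8], and Potra [11], bounds the size of the iterates, splits the direction in two, and estimates a scaled residual. This pattern is still in use; see Lee and Yun [5, Sections 4.4–4.5]. The local part follows Ye and Anstreicher [16]. It identifies half of the direction as the solution of a weighted quadratic program, and then applies a bound of Monteiro and Wright [10] that is uniform in the weights. The remaining arguments use Mangasarian's error bound [6], Minty's theorem [7], and Güler's reduction [4]. A textbook account for LP is in [15].

Later local analyses are closer to ours. Tseng [13] derives superlinear convergence from error bounds. Potra and Sheng [12], working with semidefinite programs, control the predictor step by a product of differences between the iterate and a point in a linear manifold of complementary pairs. That device is theirs, and it is the starting point of our Lemma 3.3. It serves them as an asymptotic tool, with a separate argument for the polynomial bound.

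Our simplification is to make this comparison carry the whole proof, which to our knowledge has not been done before. Applied at a fixed solution, Lemma 3.3 gives the $O(n^2)$ bound, so the usual global estimates can be dropped. Applied at the projection of the iterate onto an affine space, it gives the local rate. It allows comparison points with negative entries, so no error bound for inequalities is needed. It also bounds *relative* changes in the variables, so convergence of the iterates requires no prior proof that they are bounded.

The other ingredients are familiar. Lemmas 3.1, 3.2, and 3.4 and the proof of Theorem 5.1 are condensed forms of arguments in [14], and the interpolation in Lemma 3.2 goes back to [8, 11]. For the separate treatment of large and small variables, see Bonnans and Gonzaga [2]. For complementarity problems on affine spaces, see [1, 9]. The only result about complementarity that we use without proof is that a feasible monotone LCP is solvable, which [14] also quotes.

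Section 2 states the algorithm. Section 3 proves the main estimate and the global results. Section 4 applies the estimate to fast steps, Section 5 derives the local rates, and Section 6 treats (2).

Products, quotients, and square roots of vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal S$ for the solution set, and $\mathcal S^c$ for the set of solutions with $x+y>0$. The iteration index is omitted when only one iteration is involved.

## 2 The Algorithm

Write $H(x,y)=y-Mx$ and $\mathcal A=\{(x,y)\mid H(x,y)=q\}$. Apart from the existence of a solution, Sections 2–5 use only that $H:\mathbb R^{2n}\to\mathbb R^n$ is linear and that

$$H(u,v)=0\quad\Longrightarrow\quad u^Tv\ge0. \tag{3}$$

A point $(x,y)>0$ has gap $\mu=x^Ty/n$ and residual $r=H(x,y)-q$. A *trial step* with parameters $(\sigma,\beta,\gamma)$ begins by solving

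$$H(u,v)=-r,\qquad yu+xv=\sigma\mu e-xy. \tag{4}$$

The first equation says that $(x+u,y+v)\in\mathcal A$. The square system (4) is nonsingular: a solution of its homogeneous form has $0\le u^Tv=-\sum_i y_iu_i^2/x_i$, so $u=v=0$.

Put $x(\alpha)=x+\alpha u$, $y(\alpha)=y+\alpha v$, and $\mu(\alpha)=x(\alpha)^Ty(\alpha)/n$. Let $[0,\hat\alpha]$ be the longest initial subinterval of $[0,1]$ on which

$$\mu(\alpha)\ge(1-\beta)(1-\alpha)\mu, \tag{5a}$$

$$x(\alpha)y(\alpha)\ge\gamma\mu(\alpha)e. \tag{5b}$$

The trial step length $\tilde\alpha$ minimizes $\mu(\alpha)$ on this interval. By (4),

$$x(\alpha)y(\alpha)=(1-\alpha)xy+\alpha\sigma\mu e+\alpha^2uv,\qquad 
\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu+\alpha^2\frac{u^Tv}{n}. \tag{6}$$

In [14], condition (5a) is waived when $r=0$. This makes no difference, since (3) and (6) then imply (5a).

The algorithm of [14] is as follows.

> Choose $0<\rho<\bar\gamma<1/2$, $\;0<\bar\sigma<1/2$, $\;0<\gamma_{\min}<\gamma_{\max}\le1/2$, and $(x^0,y^0)>0$ with $x^0y^0\ge\gamma_{\max}\mu_0e$. Set $t_0=1$ and $\gamma_0=\gamma_{\max}$.
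>
> For $k=0,1,\dots$, stopping if $\mu_k=0$:
>
> 1. *Fast step.* Let $\delta_k=\bar\gamma^{t_k}(\gamma_{\max}-\gamma_{\min})$. Compute the trial step from $(x^k,y^k)$ with $\sigma=0$, $\beta=\bar\gamma^{t_k}$, $\gamma=\gamma_{\min}+\delta_k$. If $\mu(\tilde\alpha)\le\rho\mu_k$, accept it and set $t_{k+1}=t_k+1$.
> 2. *Safe step.* Otherwise, accept the trial step with any $\sigma\in[\bar\sigma,1/2]$, $\beta=0$, $\gamma=\gamma_k$, and set $t_{k+1}=t_k$.
> 3. Using the accepted step, set $\alpha_k=\tilde\alpha$, $\gamma_{k+1}=\gamma$, and $(x^{k+1},y^{k+1})=(x(\alpha_k),y(\alpha_k))$.

Every positive starting point is admissible once $\gamma_{\max}$ is small enough. By induction,

$$\gamma_{\max}\ge\gamma_k=\gamma_{\min}+\delta_k/\bar\gamma\ge\gamma_{\min}+2\delta_k. \tag{7}$$

## 3 Global Convergence and Complexity

The global results require only feasibility.

**Assumption 1** *The set $\mathcal A$ contains a nonnegative point.*

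An LCP with a p.s.d. matrix has a solution whenever it is feasible [3, Theorem 3.1.2], so $\mathcal S\ne\emptyset$. We first record what the line search preserves. Let $\nu_k=\prod_{j<k}(1-\alpha_j)\in[0,1]$.

**Lemma 3.1** *The iterates are well defined and satisfy*

$$x^ky^k\ge\gamma_k\mu_ke,\qquad r^k=\nu_kr^0,\qquad \nu_k\mu_0\le4\mu_k. \tag{8}$$

*Either $(x^k,y^k)>0$, or $\mu_k=0$ and $(x^k,y^k)\in\mathcal S$.*

*Proof.* Suppose that $(x^k,y^k)>0$ satisfies the first relation. Since $\gamma\le\gamma_k$, the conditions (5) hold at $\alpha=0$, so both trial steps are defined. For $0\le\alpha<\alpha_k$, (5) gives $x(\alpha)y(\alpha)>0$. Hence $(x^{k+1},y^{k+1})\ge0$ by continuity. Condition (5b) at $\alpha_k$ gives the first relation for $k+1$, and it gives positivity unless $\mu_{k+1}=0$.

The second relation follows from (4). For the third, multiply the inequalities (5a). The successive fast steps have $\beta=\bar\gamma,\bar\gamma^2,\dots$, so

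$$\mu_k\ge\nu_k\mu_0\prod_{j\ge1}(1-2^{-j})\ge\nu_k\mu_0\cdot\frac12\Big(1-\sum_{j\ge2}2^{-j}\Big)=\frac{\nu_k\mu_0}{4}.$$

In particular, $\mu_k=0$ forces $r^k=0$. ∎

**Lemma 3.2** *Let $(x^*,y^*)\in\mathcal S$, and choose $\lambda\ge1$ with $(x^*,y^*)\le\lambda(x^0,y^0)$. Then every iterate satisfies*

$$(x^k)^Ty^*+(y^k)^Tx^*\le9\lambda^2n\mu_k. \tag{9}$$

*Proof.* Let $(\bar x,\bar y)=\nu(x^0,y^0)+(1-\nu)(x^*,y^*)$. This point has the same residual as $(x,y)$, so $(x-\bar x)^T(y-\bar y)\ge0$ by (3). It also satisfies $(x^*,y^*)\le\lambda(\bar x,\bar y)$ and, by (8),

$$\bar x^T\bar y\le\big(\nu^2+2\lambda\nu(1-\nu)\big)n\mu_0\le2\lambda n\nu\mu_0\le8\lambda n\mu.$$

Therefore

$$x^Ty^*+y^Tx^*\le\lambda(x^T\bar y+y^T\bar x)\le\lambda(n\mu+\bar x^T\bar y)\le9\lambda^2n\mu.\qquad∎$$

The next lemma is our only estimate of the search direction. Its comparison point need not be nonnegative.

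**Lemma 3.3** *Let $(u,v)$ solve (4), with $\sigma\ge0$, at an iterate $(x,y)>0$. Let $(B,N)$ be any partition of $\{1,\dots,n\}$, and let $(\hat x,\hat y)\in\mathcal A$ satisfy $\hat x_N=0$ and $\hat y_B=0$. Define*

$$\phi=\frac{\|(x-\hat x)(y-\hat y)\|}{\mu}+2\sigma\sqrt n.$$

*Then*

$$\|uv\|_1\le\frac{\phi(\phi+\sqrt n)}{\gamma_{\min}}\,\mu,\qquad 
\left\|\left(\frac{u_B}{x_B},\frac{v_N}{y_N}\right)\right\|\le\frac{\phi}{\gamma_{\min}}. \tag{10}$$

*Proof.* Let $s=\sqrt{xy}$, so that $\|s\|=\sqrt{n\mu}$ and $s_i\ge\sqrt{\gamma_{\min}\mu}$. Set

$$a=\frac{y(x+u-\hat x)}{s},\qquad b=\frac{x(y+v-\hat y)}{s}.$$

Both $(x+u,y+v)$ and $(\hat x,\hat y)$ lie in $\mathcal A$, so $a^Tb\ge0$ by (3). From (4) and $\hat x\hat y=0$,

$$a+b=\frac{(x-\hat x)(y-\hat y)+\sigma\mu e}{s}.$$

Define $h$ by $h_N=a_N$ and $h_B=b_B$, and let $g=\sigma\mu e/s-h$. Since $\|h\|^2\le\|a\|^2+\|b\|^2\le\|a+b\|^2$, we have

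$$\max(\|h\|,\|g\|)\le\|a+b\|+\|\sigma\mu e/s\|\le\phi\sqrt{\mu/\gamma_{\min}}. \tag{11}$$

For $i\in N$ we have $\hat x_i=0$, so $y_iu_i=s_i(h_i-s_i)$. Then (4) gives $x_iv_i=s_ig_i$. Hence

$$u_iv_i=(h_i-s_i)g_i,\qquad v_i/y_i=g_i/s_i.$$

By symmetry, the same formulas hold for $i\in B$ with $u_i/x_i$ in place of $v_i/y_i$. The two left-hand sides in (10) are thus at most $(\|h\|+\|s\|)\|g\|$ and $\|g\|/\sqrt{\gamma_{\min}\mu}$, respectively. Now apply (11) and $\gamma_{\min}\le1$. ∎

A bound on $\|uv\|_1$ determines the progress made by either kind of step.

**Lemma 3.4** *Suppose that a trial step at iteration $k$ has $\|uv\|_1\le\theta\mu_k$.*

*(i) If the step is safe and $\theta\ge1$, then $\mu(\tilde\alpha)\le(1-\bar\sigma/(8\theta))\mu_k$.*

*(ii) If the step is fast, then $\mu(\tilde\alpha)\le(2\theta/\delta_k)\mu_k$.*

*Proof.* Let $\delta=0$ in case (i) and $\delta=\delta_k$ in case (ii). In both cases $\beta\ge\delta$, and (7) gives $\gamma_k-\gamma\ge\delta$ and $\gamma\le1/2$. By (6), the slacks in (5a) and (5b) are

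$$(1-\alpha)\beta\mu+\alpha\sigma\mu+\alpha^2u^Tv/n$$

and

$$(1-\alpha)(x_iy_i-\gamma\mu)+\alpha\sigma(1-\gamma)\mu+\alpha^2(u_iv_i-\gamma u^Tv/n).$$

In each, the factor multiplying $\alpha^2$ is a combination of the products $u_jv_j$ with coefficients in $[-1,1]$. For $\alpha\in[0,1]$, each slack is therefore at least

$$\big[(1-\alpha)\delta+\alpha\sigma/2-\alpha^2\theta\big]\mu.$$

This is nonnegative on $[0,\bar\alpha]\subset[0,1]$, where $\bar\alpha=\sigma/(2\theta)$ in case (i) and $\bar\alpha=\delta/(\delta+\theta)$ in case (ii). Thus $\bar\alpha\le\hat\alpha$, and

$$\mu(\tilde\alpha)\le\mu(\bar\alpha)\le(1-\bar\alpha+\bar\alpha\sigma+\bar\alpha^2\theta)\mu.$$

In case (i), the factor equals $1-\bar\alpha(1-3\sigma/2)\le1-\bar\alpha/4$. In case (ii), it is at most $\theta/\delta+\theta\le2\theta/\delta$. ∎

**Theorem 3.5** *Suppose that Assumption 1 holds. Take $(x^*,y^*)$ and $\lambda$ as in Lemma 3.2, and let $\omega=132\lambda^4n^2/\gamma_{\min}$. Then at every iteration*

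$$\mu_{k+1}\le\Big(1-\frac{\bar\sigma}{8\omega}\Big)\mu_k,\qquad \|r^k\|\le\frac{4\|r^0\|}{\mu_0}\,\mu_k. \tag{12}$$

*Proof.* The residual bound follows from (8). An accepted fast step has $\mu_{k+1}\le\rho\mu_k<\mu_k/2$, which suffices. For a safe step, apply Lemma 3.3 with $(\hat x,\hat y)=(x^*,y^*)$ and $B=\{i\mid x_i^*>0\}$. By (9),

$$\|(x-x^*)(y-y^*)\|\le\|xy-xy^*-yx^*\|_1\le n\mu+9\lambda^2n\mu.$$

Hence $\phi\le11\lambda^2n$ and $\|uv\|_1\le\omega\mu$. Lemma 3.4(i) completes the proof. ∎

**Corollary 3.6** *Let $\epsilon\in(0,1)$. Suppose that $x^0=\xi_xe$ and $y^0=\xi_ye$ are positive, with $\xi_x\ge\|x^*\|_\infty$ and $\xi_y\ge\|y^*\|_\infty$ for some $(x^*,y^*)\in\mathcal S$. Then $\mu_k\le\epsilon$ whenever*

$$k\ge\frac{1056\,n^2}{\bar\sigma\gamma_{\min}}\log\frac{\mu_0}{\epsilon}.$$

*For fixed algorithm parameters, and $\mu_0\le\epsilon^{-\tau}$ with $\tau\ge0$ fixed, this bound is $O(n^2\log(1/\epsilon))$.*

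*Proof.* Take $\lambda=1$ in Theorem 3.5. ∎

The further conditions $\xi_y\ge\|q\|_\infty$ and $\xi_y\ge\|Mx^0\|_\infty$ of [14, (18)] play no role.

The global results also hold for the inexact line search mentioned in [14], with different constants. There, for fixed $c_1\in(0,1/2)$ and $c_2\in(0,1)$, the step length $\tilde\alpha\in[0,\hat\alpha]$ must satisfy $\mu(\tilde\alpha)\le\mu+c_1\tilde\alpha\mu'(0)$ and be at least $c_2$ times the largest such length. On a safe step, $\mu'(0)=-(1-\sigma)\mu$, and the length $\bar\alpha=\sigma/(2\omega)$ passes the test because $\bar\alpha\omega\le(1-\sigma)/2$. Hence $\mu_{k+1}\le(1-c_1c_2\bar\sigma/(4\omega))\mu_k$.

## 4 Bounds for the Fast Step

In this section and the next, we exclude finite termination, which by Lemma 3.1 produces an exact solution. We also assume strict complementarity.

**Assumption 2** *$\mathcal S^c\ne\emptyset$.*

Fix $(x^*,y^*)\in\mathcal S^c$, and let $B=\{i\mid x_i^*>0\}$ and $N=\{i\mid y_i^*>0\}$. From here on, constants in $O(\cdot)$ may depend on the problem, the starting point, and the parameters, but not on $k$.

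**Theorem 4.1** *Suppose that Assumption 2 holds, and let $(u^k,v^k)$ be the fast trial direction at iteration $k$. Then, uniformly for $k\ge0$,*

$$(x_N^k,y_B^k)=O(\mu_k),\qquad 
\left(\frac{u_B^k}{x_B^k},\frac{v_N^k}{y_N^k}\right)=O(\mu_k),\qquad 
\|u^kv^k\|_1=O(\mu_k^2). \tag{13}$$

*Proof.* The first bound follows from (9), whose left-hand side is a sum of nonnegative terms.

Consider the fixed linear map $G(x,y)=(H(x,y),x_N,y_B)$, and let $G^+$ be its pseudoinverse. The vector

$$(r,x_N,y_B)=G(x-x^*,y-y^*)$$

lies in the range of $G$, and it is $O(\mu)$ by (12) and the first bound. Therefore the point

$$(\hat x,\hat y)=(x,y)-G^+(r,x_N,y_B)$$

is within $O(\mu)$ of $(x,y)$ and satisfies $G(\hat x,\hat y)=(q,0,0)$. Lemma 3.3 applies to this point. Since $\sigma=0$, we have $\phi=O(\mu^2)/\mu=O(\mu)$. As $\mu\le\mu_0$, the other two bounds follow from (10). ∎

## 5 Local Convergence Rates

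We treat the gap first and then the iterates.

**Theorem 5.1** *Suppose that Assumption 2 holds and the run is infinite. There is a constant $C_0$ such that, for all large $k$, the fast step is accepted and*

$$\mu_{k+1}\le C_0\,\mu_k^2/\bar\gamma^{t_k},\qquad 1-\alpha_k\le2C_0\,\mu_k/\bar\gamma^{t_k}. \tag{14}$$

*Moreover, $\{\mu_k\}$ converges superlinearly with Q-order at least two; that is, $\mu_{k+1}/\mu_k^p\to0$ for every $p<2$.*

*Proof.* Let $\zeta_k=\mu_k/\bar\gamma^{t_k}$. A safe step multiplies $\zeta_k$ by at most $1-\bar\sigma/(8\omega)$, and an accepted fast step multiplies it by at most $\rho/\bar\gamma<1$. Hence $\zeta_k\to0$.

By (13) and Lemma 3.4(ii), there is a constant $C_0$ such that every fast trial has $\mu(\tilde\alpha)\le C_0\zeta_k\mu_k$. The trial is accepted whenever $C_0\zeta_k\le\rho$. This proves the first inequality in (14) and shows that $\mu_{k+1}/\mu_k\to0$. The second inequality follows from (5a), since $\beta<1/2$.

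Finally, let $p<2$. Since $t_k\le k+1$, for large $k$ we have

$$\mu_{k+1}/\mu_k^p\le C_0\,\mu_k^{2-p}/\bar\gamma^{k+1}.$$

The right-hand side tends to zero, because the ratio of its successive values is $(\mu_{k+1}/\mu_k)^{2-p}/\bar\gamma\to0$. ∎

**Theorem 5.2** *Under the hypotheses of Theorem 5.1, there is a point $(x^\infty,y^\infty)\in\mathcal S^c$ such that*

$$\|(x^k,y^k)-(x^\infty,y^\infty)\|=O(\mu_k).$$

*In particular, the iterates converge R-subquadratically.*

*Proof.* Let $i\in B$. For large $k$ the step is fast, so (13) gives

$$\log x_i^{k+1}-\log x_i^k=\log(1+\alpha_ku_i^k/x_i^k)=O(\mu_k).$$

By (12), $\sum_{j\ge k}\mu_j=O(\mu_k)$. Thus $\log x_i^k$ converges to a finite limit with error $O(\mu_k)$, and so $x_i^k$ converges to a positive limit with error $O(\mu_k)$. The same argument applies to $y_i^k$ for $i\in N$.

The remaining components and the residual are $O(\mu_k)$, by (13) and (12). The limit is therefore a strictly complementary solution. The rate follows from Theorem 5.1. ∎

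The bound $(u^k,v^k)=O(\mu_k)$, on which the local analysis of [14] rests, is now a consequence. It follows from (13), boundedness of the convergent iterates, and the identity $u/x+v/y=-e$ for fast directions.

## 6 Extension to Mixed Problems

For problem (2), the algorithm of [14] starts from an arbitrary $z^0$. It chooses any direction $(u,v,\Delta z)$ such that

$$(x+u,\;y+v,\;z+\Delta z)\ \text{ satisfies (2a)},\qquad yu+xv=\sigma\mu e-xy. \tag{15}$$

The step length is computed from $(x,y,u,v)$ as before and is applied to all three variables.

**Assumption 3** *Some triple $(x,y,z)$ with $(x,y)\ge0$ satisfies (2a).*

It suffices to check that our analysis applies to the set

$$\mathcal A=\{(x,y)\mid (x,y,z)\text{ satisfies (2a) for some }z\}.$$

**Lemma 6.1** *Under Assumption 3, $\mathcal A=\{(x,y)\mid H(x,y)=\tilde q\}$ for some $\tilde q\in\mathbb R^n$ and some linear map $H:\mathbb R^{2n}\to\mathbb R^n$ satisfying (3). Moreover, (2) has a solution.*

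*Proof.* The set $\mathcal A$ is a translate of the subspace

$$\mathcal L=\{(u,v)\mid M(u,w)=(v,0)\text{ for some }w\in\mathbb R^m\}.$$

On $\mathcal L$ we have $u^Tv=(u,w)^TM(u,w)\ge0$. For the first claim, it remains to show that $\dim\mathcal L=n$, since we can then take any $H$ with kernel $\mathcal L$.

Let $M_{2\cdot}$ and $M_{\cdot2}$ consist of the last $m$ rows and the last $m$ columns of $M$, respectively. The map $(u,w)\mapsto(u,M_{11}u+M_{12}w)$ takes $\ker M_{2\cdot}$ onto $\mathcal L$, with kernel $\{0\}\times\ker M_{\cdot2}$. Therefore

$$\dim\mathcal L=n+\operatorname{rank}M_{\cdot2}-\operatorname{rank}M_{2\cdot}.$$

If either $Mp=0$ or $M^Tp=0$, then $p^T(M+M^T)p=0$, and so $(M+M^T)p=0$. Hence $\ker M=\ker M^T$, a fact also used in [14]. Taking $p=(0,w)$ shows that $M_{\cdot2}$ and $M_{2\cdot}^T$ have the same kernel. The two ranks are thus equal.

For solvability, let $P(x,z^+,z^-)=(x,z^+-z^-)$, and consider the standard LCP with p.s.d. matrix $P^TMP$ and vector $P^Tq$. Its slack vector is $(y,f,-f)$, where $(y,f)=M(x,z^+-z^-)+q$. This vector is nonnegative exactly when $y\ge0$ and $f=0$. The LCP is therefore feasible by Assumption 3, hence solvable. Any solution gives a solution $(x,y,z^+-z^-)$ of (2). ∎

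**Theorem 6.2** *Suppose that Assumption 3 holds. Then (15) is solvable at every iteration and determines $(u,v)$ uniquely. The results of Sections 3–5 hold for the iterates $(x^k,y^k)$ under their respective hypotheses, with $\mathcal S$ and $\mathcal S^c$ understood as the $(x,y)$ parts of the solutions and the strictly complementary solutions of (2), and with $r^k$ understood as the residual of (2a).*

*Proof.* Take $H$ and $\tilde q$ from Lemma 6.1. By the definition of $\mathcal A$, a pair $(u,v)$ extends to a solution of (15) exactly when it solves (4) for these data. The $(x,y)$ iterates are therefore those of Section 2. Lemma 6.1 supplies (3) and the existence of a solution, which are all that our proofs use.

By (15), each step multiplies the residual of (2a) by $1-\alpha_k$. This residual therefore also satisfies (8) and (12). ∎

In particular, the theorem applies to every LP or convex QP that has a feasible primal-dual point. Under the hypotheses of Theorem 5.2, the residual bound also shows that $M_{\cdot2}z^k$ converges with error $O(\mu_k)$. The component of $z^k$ in $\ker M_{\cdot2}$ is left undetermined by (15).

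Maximal monotonicity of $\mathcal A$, proved in [14, Theorem 6.3], was not needed, but it follows at once. Given $(\bar x,\bar y)$, nonsingularity of (4) at $x=y=e$ yields a point $(x',y')\in\mathcal A$ with $x'+y'=\bar x+\bar y$. Then $(x'-\bar x)^T(y'-\bar y)=-\|x'-\bar x\|^2$, which is negative unless $(\bar x,\bar y)\in\mathcal A$.
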